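# RELIABLE PENALTIES FORCE GLOBAL OPTIMIZATION: A RIGIDITY THEOREM FOR DECENTRALIZED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Safe multi-agent learning usually enforces a budget by subtracting a multiple of the cost from the reward. When the agents act independently, a larger multiple can produce a costlier team. This reversal is known for one pipeline, which clones the marginals of a joint target. We determine which learning rules avoid it. In one state, if at least three agents respond to the reward, a rule never reverses if and only if it exactly maximizes reward, minus a fixed regularizer, over all decentralized policies. The rule may be an arbitrary function of the penalized reward. The result fails for two agents, and it extends to every finite MDP with local observations under a responsiveness condition. In geometric terms, every everywhere-defined monotone map into product distributions with three nonconstant factors is a subgradient selection of a convex function. This is the conclusion of the Saks–Yu theorem without its finite-range hypothesis. We also show that reverse Kullback–Leibler (KL) projection is the only extractor of KL-regularized targets that preserves decentralized targets and never reverses. Finally, continuous learners and polynomial-time learners that solve elementary instances have reversals spanning almost the whole cost range, the latter unless P = NP.

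## 1 INTRODUCTION

A team that violates its safety budget is commonly retrained with a heavier penalty. This practice assumes very little about the learner. The learner may be heuristic, and its output may be far from optimal. The only expectation is that charging more for a hazard does not produce more of that hazard.

Anonymous (2027) shows that a standard offline pipeline fails this expectation. The pipeline optimizes a joint state–action distribution and then fits each agent to its own marginal. A heavier penalty lowers the cost of the joint target, but it can raise the cost of the independently acting team. That work fixes the pipeline and classifies the Boolean costs on which it behaves well.

A designer usually faces the opposite choice, since the hazards are given and the algorithm can be changed. One could use another fitting loss, add correction steps, or abandon joint targets altogether. We ask: *which decentralized learning rules guarantee that a stronger penalty never raises deployed cost?*

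One answer is classical. A rule that maximizes a regularized objective globally has this guarantee, by comparison of its optima at two multipliers. Global optimization over decentralized policies is a hard nonconvex problem, so one would like other answers. For one or two agents they exist: solutions of suitable variational inequalities respond correctly to every penalty and optimize no objective.

We prove that these alternatives disappear at three agents. Independence forces the learner's output to jump when a three-agent interaction is rewarded strongly enough. The responses on the two sides of a jump must be compatible, and this compatibility forces an objective function to exist. Our contributions are:

- **A characterization of reversal-free learning.** In one state, every reversal-free learner is a regularized global optimizer or moves at most two agents. We extend the characterization to finite MDPs with local observations. Costs built from three-agent terms already force the conclusion, and no continuity or measurability is assumed.
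- **Sharp boundaries.** Explicit learners show that the conclusion fails for two agents, on bounded reward sets, and in MDPs where agents respond only one at a time.
- **The unique extractor and its price.** Among rules that preserve decentralized targets, only the global optimizer of the original training objective avoids reversals. We give nearly maximal lower bounds on the reversals of continuous and of efficient learners.

## 2 Related Work

**Occupancy learning and policy extraction.** Stationary-distribution methods optimize a regularized occupancy and then fit a policy (Lee et al., 2021; 2022; Bui et al., 2025). Matsunaga et al. (2023) show that independent fitting can create unsupported joint actions. The closest work is Anonymous (2027), which introduces penalty reversals and multiplier floors for marginal extraction and proposes the Deployed-Cost Projection (DCP) correction. We adopt its model and its notion of reversal, and we quantify over all learners.

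**Monotonicity and implementability.** In mechanism design, absence of reversals corresponds to weak monotonicity. Regularized optimization corresponds to implementability, or cyclic monotonicity (Rockafellar, 1966; Rochet, 1987). The first property does not generally imply the second, as a planar rotation shows. Saks & Yu (2005) prove the implication for rules with finite range on convex domains; see also Roberts (1979) and Bikhchandani et al. (2006). The domain characterization of Ashlagi et al. (2010) and the recent extension of Kartik & Kleiner (2026) retain a finite range. For infinite ranges, Archer & Kleinberg (2014) characterize implementability by adding a requirement that loop integrals vanish. Our learners can have a continuum of outputs of arbitrarily high dimension. We derive the vanishing of loop integrals from independence of the agents and an unrestricted reward domain. To our knowledge, this implication is new.

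**Geometry and hardness.** We use the differentiability theory of monotone maps (Mignot, 1976; Alberti & Ambrosio, 1999) and the rank-one theorem of Alberti (1993). The role of three agents reflects a classical fact: the tangent spaces at two rank-one tensors that differ in three factors intersect trivially (Landsberg, 2012). Reverse-KL projection onto products is mean-field variational inference (Wainwright & Jordan, 2008); our contribution there is its uniqueness. The bound for continuous learners is a quantitative version of the near-convexity theorem of Minty (1961). The computational bound follows the theme of Papadimitriou et al. (2008). Our two-agent example uses hidden concavity, as in the convex rounding of Dughmi et al. (2011).

## 3 Problem Setup: Learners and Reversals

**Decentralized occupancies.** Fix a finite MDP with states $\mathcal S$, joint actions $\mathcal A=\prod_{i=1}^N\mathcal A_i$, kernel $P$, initial law $\mu_0$, and discount $\gamma\in(0,1)$. Put $\mathcal X=\mathcal S\times\mathcal A$. Agent $i$ sees $O_i(s)$ and samples its action independently of the others. Let $\mathcal D\subset\mathbb R^{\mathcal X}$ be the compact set of normalized discounted occupancies of these stationary policies. Every $u\in\mathcal D$ has the form

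$$
u(s,a)=m_s(u)\prod_i p_{s,i}(u)(a_i). \tag{1}
$$

Here $m_s(u)$ is the mass of state $s$. The action law $p_{s,i}(u)$ is defined when $m_s(u)>0$, in which case we say that $u$ *visits* $s$. Occupancies also satisfy the flow equations

$$
m_{s'}(u)=(1-\gamma)\mu_0(s')+\gamma\sum_{s,a}P(s'\mid s,a)\,u(s,a). \tag{2}
$$

The deployed value of a cost $c$ is $\langle c,u\rangle$. With one state, $\mathcal D$ is the set of product distributions on $\mathcal A$.

**Learners.** Let $\mathcal L\subseteq\mathbb R^{\mathcal X}$ be a linear space of rewards. We require it to contain every function that is supported on one state and depends on the actions of at most three agents. One choice is $\mathcal L=\mathbb R^{\mathcal X}$. The smallest choice has dimension polynomial in the numbers of states, agents, and local actions.

A *learner* is any map $d:\mathcal L\to\mathcal D$ that is unchanged when a constant is added to its input. Given reward $r$, cost $c$, and multiplier $\lambda$, it deploys $d(r-\lambda c)$. The dataset, architecture, initialization, and random seed are part of the map.

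**Reversals.** The largest reversal of a learner is

$$
\operatorname{Rev}(d)=\sup\big\{\langle c,\,d(x-\lambda c)-d(x)\rangle:\ x,c\in\mathcal L,\ 0\le c\le1,\ \lambda\ge0\big\}\in[0,1].
$$

The learner is *reversal-free* if $\operatorname{Rev}(d)=0$. Any difference of two rewards equals $\lambda c$ plus a constant for some such $\lambda$ and $c$. Hence a learner is reversal-free exactly when it is *monotone*:

$$
\langle x-y,\ d(x)-d(y)\rangle\ge0\qquad(x,y\in\mathcal L). \tag{3}
$$

**Global optimizers.** A learner is *variational* if there is a function $R:\mathcal D\to\mathbb R\cup\{+\infty\}$, finite on the learner's outputs, such that

$$
d(x)\in\arg\max_{u\in\mathcal D}\ \{\langle x,u\rangle-R(u)\}\qquad\text{for every }x\in\mathcal L. \tag{4}
$$

The regularizer may depend on the data and may exclude policies that the learner never uses. It may not depend on the reward. Adding the optimality inequalities at $x$ and $y$ gives (3), so every variational learner is reversal-free.

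## 4 Which Learners Never Reverse?

Condition (3) compares two runs of a learner and mentions no objective. Condition (4) says that all runs solve one family of nonconvex problems exactly. The next two theorems show that these conditions coincide. Their proofs are in Appendix A.

**One state.** Agent $i$ *responds at $s$* if two outputs that visit $s$ give it different action laws there.

**Theorem 4.1 (Three-agent rigidity).** *Consider a one-state problem with any number of agents and any finite action sets. If at least three agents respond, then a learner is reversal-free if and only if it is variational.*

In the language of mechanism design, the outcome has several components that are drawn independently, and valuations are unrestricted. Once three components vary, weak monotonicity implies implementability.

**General MDPs.** Call a learner *three-way responsive* if the following holds. Whenever an output $u$ visits $s$ and agent $i$ responds at $s$, some output visiting $s$ differs from $u$ there in the action laws of $i$ and of at least two other agents.

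For example, suppose $N\ge3$, each agent has at least two actions, and $\mu_0>0$. It then suffices that the learner can approach each policy that always plays one fixed joint action. Indeed, one can choose that joint action so that its point masses differ from all the laws $p_{s,j}(u)$. The condition also holds if $N\ge3$ and all agents always share one action law at each state.

**Theorem 4.2 (Rigidity in MDPs).** *In every finite MDP, with any local observation maps, a three-way responsive learner is reversal-free if and only if it is variational.*

Thus a requirement on costs alone implies optimality for reward. By the argument of Everett (1963), for $\lambda_k\ge0$ the output $d(r-\sum_k\lambda_kc_k)$ maximizes $\langle r,u\rangle-R(u)$ among all decentralized policies whose costs are no larger than its own.

**Where rigidity ends.** Appendix B gives three constructions.

**Proposition 4.3 (Sharpness).** *Monotone learners that are not variational exist in each of the following settings:*

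*(a) one state and two binary agents;*

*(b) two states and three binary agents, each of which responds at both states;*

*(c) one state and three responding binary agents, when rewards are restricted to any fixed ball about zero.*

Part (c) shows that no argument confined to a neighborhood of one reward can prove Theorem 4.1.

**Why three agents suffice.** A monotone learner has a derivative at almost every reward, and it is variational if this derivative is symmetric. Starting from such a reward, we add a growing multiple of a centered three-agent interaction. Its expectation vanishes to third order at the current policy. We show that the output stays exactly constant and then jumps to a policy that differs in all three agents.

As the starting reward varies, the jump locations trace out a hypersurface. Monotonicity forces the antisymmetric parts of the derivatives on its two sides to agree along it. The two policies, however, have no tangent direction in common. The antisymmetric part must therefore vanish.

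## 5 The Reversal-Free Extractor and Its Price

We now return to the occupancy pipeline, identify the extraction step that repairs it, and measure what other choices lose. Proofs are in Appendix C.

### 5.1 Identify the extractor

Let $\mathcal L=\mathbb R^{\mathcal X}$ and $\mu_0>0$. Fix a reference occupancy $b>0$, a strength $\alpha>0$, and a continuous function $f$ on $[0,\infty)$ that is $C^2$ with $f''>0$ on $(0,\infty)$. Put

$$
\Phi(q)=\alpha\sum_{s,a} b(s,a)\,f\big(q(s,a)/b(s,a)\big).
$$

The joint target $q_x$ maximizes $\langle x,q\rangle-\Phi(q)$ over all $q\ge0$ satisfying (2).

Call a learner *faithful* if $d(x)=q_x$ whenever $q_x$ is positive and already belongs to $\mathcal D$. Marginal extraction is faithful. So is exact minimization of any divergence between the target and the deployed occupancy.

**Theorem 5.1 (Unique extraction).** *For any number of agents, a faithful learner is reversal-free if and only if*

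$$
d(x)\in\arg\max_{u\in\mathcal D}\{\langle x,u\rangle-\Phi(u)\}\qquad\text{for every }x. \tag{5}
$$

*For KL regularization, this means $d(x)\in\arg\min_{u\in\mathcal D}D_{\rm KL}(u\,\|\,q_x)$.*

Only the tie-breaking is free. The same rule also removes the multiplier floor of Anonymous (2027). Comparison with a minimum-cost policy in (5) gives

$$
\langle c,d(r-\lambda c)\rangle\le\min_{u\in\mathcal D}\langle c,u\rangle+\frac{\max r-\min r+\max_{\mathcal D}\Phi-\min_{\mathcal D}\Phi}{\lambda}.
$$

### 5.2 Bound the reversals of continuous learners

Marginal extraction of a KL target is continuous in the reward. So is any fixed number of smooth policy-gradient steps. The next result applies to all such procedures.

**Theorem 5.2 (Continuous learners).** *Let $\mathcal L=\mathbb R^{\mathcal X}$ and let $d$ be continuous. For every $z$ in the closed convex hull of its outputs,*

$$
\operatorname{Rev}(d)\ge\inf_x\operatorname{TV}(z,d(x)). \tag{6}
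$$

*In particular:*

*(a) If $d$ is reversal-free, at most one agent responds at each state.*

*(b) In one state with an even number $N$ of binary agents, if every deterministic joint action is a limit of outputs, then $\operatorname{Rev}(d)\ge1-2^{-N/4}$.*

### 5.3 Bound the reversals of efficient learners

For this subsection, take one state and restrict rewards and costs to sums of one- and two-agent terms. Rational rewards are encoded by their coefficients in a fixed basis of such terms.

**Proposition 5.3 (Efficient learners).** *For every $\varepsilon\in(0,1/5)$ there is an action-set size with the following property. Suppose a deterministic polynomial-time learner is defined for all team sizes. Suppose there is a constant $K>0$ such that, on each reward $K\sum_i\mathbf 1\{a_i=a_i^*\}$, every agent $i$ plays $a_i^*$ with probability at least $1-\varepsilon$. Unless P = NP, this learner has $\operatorname{Rev}(d)>1-5\varepsilon$ for some team size.*

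## 6 Conclusion

For three-way responsive teams, the guarantee that penalties never backfire is equivalent to exact global optimization of a regularized objective. Reversals therefore cannot be removed from the occupancy pipeline by a better local fit. The only faithful repair solves the decentralized problem itself.

The results concern learners that receive the single penalized reward $r-\lambda c$ and return one decentralized policy. They do not cover methods that use the cost separately, such as DCP, or guarantees that hold only on average over a shared random seed. They also require the guarantee for real-valued costs. It remains open which learners are reversal-free when only Boolean costs, or only pairwise costs, are considered.

## APPENDIX ROADMAP

Appendix A proves the two rigidity theorems. Appendix B constructs the learners of Proposition 4.3. Appendix C proves the results on extraction, continuity, and computation.

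## A PROOF OF THE RIGIDITY THEOREMS

Throughout this appendix, $d$ is a monotone learner. We must show that it is variational.

**Proof dependencies.** Lemma A.1 reduces the problem to symmetry of a derivative. Lemma A.2 produces a jump, and Lemma A.3 compares its two sides. Lemmas A.4 and A.5 apply this comparison to product policies. Section A.6 completes the argument.

### A.1 Notation and standard facts

Let $n=\dim\mathcal L$. Let $T(x)$ be the orthogonal projection of $d(x)$ onto $\mathcal L$, and let $\mathcal M$ be the projection of $\mathcal D$. Then $T:\mathcal L\to\mathcal M$ is bounded and monotone.

Projection preserves inner products with elements of $\mathcal L$. It therefore preserves each state mass and each marginal on at most three agents at a state. We regard $m_s$ as a linear function on $\mathcal L$, and $p_{s,i}$ as a ratio of linear functions.

Let $\Gamma\subset\mathcal L\times\mathcal M$ be the closure of the graph of $T$. It is a *monotone set*: $\langle y-y',z-z'\rangle\ge0$ for all $(y,z),(y',z')\in\Gamma$.

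We use three published facts about finite-dimensional Euclidean spaces.

- **(F1)** For every monotone set $G$ there is a Lebesgue-null set $Z$ with the following property. If $(y,g)\in G$ and $y\notin Z$, then $g$ is the only value at $y$, and some linear map $G'$ satisfies $g'=g+G'(y'-y)+o(|y'-y|)$ for $(y',g')\in G$ as $y'\to y$. This is the theorem of Mignot (1976), applied to a maximal monotone extension; see also Alberti & Ambrosio (1999).
- **(F2)** A bounded, everywhere-defined monotone map has locally bounded variation. Its distributional derivative has positive semidefinite symmetric part, and the density of the absolutely continuous part is the pointwise derivative (Alberti & Ambrosio, 1999).
- **(F3)** The singular part of the derivative of a map of bounded variation has a rank-one density with respect to its total variation (Alberti, 1993).

We also use the following elementary fact about square matrices:

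$$
\langle h,Sh\rangle\ge0\text{ for all }h\quad\Longrightarrow\quad\ker S=\ker S^\top,\quad\operatorname{ran}S=\operatorname{ran}S^\top. \tag{7}
$$

Indeed, a vector in either kernel minimizes the quadratic form, so it is annihilated by $S+S^\top$.

By (F1), $T$ is differentiable almost everywhere. At a point $x$ of differentiability, write

$$
A=DT(x),\qquad \Omega=A-A^\top.
$$

Monotonicity gives $\langle h,Ah\rangle\ge0$. By (7), $\ker A^\top\subseteq\ker\Omega$ and $\operatorname{ran}\Omega\subseteq\operatorname{ran}A$.

### A.2 A symmetric derivative gives an objective

The learner may have jumps or other singular variation. We first show that these cannot obstruct the existence of a regularizer.

**Lemma A.1.** *If $\Omega=0$ almost everywhere, there is a convex lower semicontinuous function $R$ on $\mathbb R^{\mathcal X}$, finite on all outputs, such that*

$$
R(u)\ge R(d(x))+\langle x,u-d(x)\rangle\qquad(x\in\mathcal L,\ u\in\mathbb R^{\mathcal X}). \tag{8}
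$$

*In particular, $d$ is variational.*

*Proof.* By (F2) and (F3), the singular part of the derivative of $T$ has a rank-one density with nonnegative quadratic form. By (7), such a matrix has equal row and column spaces, so it is symmetric. The whole distributional derivative is therefore symmetric and positive semidefinite. Mollifying and passing to the limit gives a Lipschitz convex function $V$ with $T=\nabla V$ almost everywhere.

Fix any $x$. By polar coordinates, for almost every $y$ the identity $T=\nabla V$ holds at almost every point of $[x,y]$. For these $y$, monotonicity gives

$$
V(y)-V(x)=\int_0^1\langle T(x+t(y-x)),y-x\rangle\,dt\ge\langle d(x),y-x\rangle.
$$

The inequality extends to all $y$ by continuity. Define $R(u)=\sup_{y\in\mathcal L}\{\langle y,u\rangle-V(y)\}$. Then $R(d(x))=\langle x,d(x)\rangle-V(x)$, and (8) follows. □

### A.3 Centered interactions force a jump

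A *probe* consists of a state $s$, a set $J$ of $k\in\{2,3\}$ agents, and an action $\bar a_i$ for each $i\in J$. There are finitely many probes. Fix one. For $z\in\mathcal L$ with $m_s(z)>0$, put $\phi_i(z)=p_{s,i}(z)(\bar a_i)$ and define $W(z)\in\mathcal L$ by

$$
W(z)(s',a)=\mathbf 1\{s'=s\}\prod_{i\in J}\big(\mathbf 1\{a_i=\bar a_i\}-\phi_i(z)\big).
$$

By independence,

$$
\langle W(z),z'\rangle=m_s(z')\prod_{i\in J}\big(\phi_i(z')-\phi_i(z)\big)\qquad(z'\in\mathcal M), \tag{9}
$$

where the right side is zero if $m_s(z')=0$. Write $w(x)=W(T(x))$.

Call $x$ *admissible* for the probe if:

1. $T$ is differentiable at $x$ and $m_s(T(x))>0$;
2. $\langle w(x),T(y)\rangle>0$ for some $y$;
3. when $k=2$, one of the two functions $\phi_i\circ T$ has derivative zero at $x$.

At an admissible point, (9) gives

$$
\langle w(x'),T(y')\rangle=o(\rho^2)\qquad\text{uniformly for }|x'-x|,\,|y'-x|\le\rho,\ \text{ as }\rho\to0. \tag{10}
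$$

Put $w=w(x)$ and $H=Dw(x)$. Apply (10) to the terms of $\langle w,T(x+\rho h)-T(x)\rangle$ and of $\langle w(x+\rho h')-w,\ T(x+\rho h)-T(x)\rangle$. This gives $A^\top w=0$ and $A^\top H=0$. Using (7) and the chain rule $H=DW(T(x))A$, we obtain

$$
A^\top w=Aw=0,\qquad A^\top H=AH=0,\qquad H^2=0. \tag{11}
$$

**Lemma A.2 (Forced jump).** *For every admissible $x$ there are $\tau\in[0,\infty)$ and $z\in\mathcal M$ such that $\langle w,z\rangle>0$ and both $(x+\tau w,T(x))$ and $(x+\tau w,z)$ belong to $\Gamma$.*

*Proof.* The function $\psi(t)=\langle w,T(x+tw)\rangle$ is nondecreasing, and $\psi(0)=0$. Take $y$ from condition 2. Dividing

$$
\langle T(x+tw)-T(y),\ x+tw-y\rangle\ge0
$$

by $t$ shows that $\lim_{t\to\infty}\psi(t)\ge\langle w,T(y)\rangle>0$. Hence $\tau=\inf\{t\ge0:\psi(t)>0\}$ is finite.

We claim that if $t_j\ge0$ is bounded and $\psi(t_j)\to0$, then $z_j=T(x+t_jw)$ equals $T(x)$ for all large $j$. Monotonicity between $x+t_jw$ and $x+\rho h$ gives

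$$
t_j\psi(t_j)\ge t_j\langle w,T(x+\rho h)\rangle+\rho\,\langle z_j-T(x+\rho h),h\rangle. \tag{12}
$$

Let $z_\infty$ be a cluster point of $(z_j)$. Pass to the limit in (12) along a subsequence, divide by $\rho$, and let $\rho\downarrow0$. By (10), $\langle z_\infty-T(x),h\rangle\le0$ for every $h$. Thus $z_j\to T(x)$.

Suppose that $\rho_j=|z_j-T(x)|>0$ along a subsequence. We may assume that $(z_j-T(x))/\rho_j$ converges to a unit vector $v$. Taking $\rho=\rho_j$ in (12) and using (10), we get

$$
\liminf_j\frac{t_j\psi(t_j)}{\rho_j^2}\ge\langle v-Ah,h\rangle\qquad\text{for every }h. \tag{13}
$$

By (9), $\psi(t_j)=O(\rho_j^k)$. If $k=3$, the left side of (13) is zero.

If $k=2$, the left side is finite. Letting $h$ range over $\ker A$ shows that $v\perp\ker A$, so $v\in\operatorname{ran}A$. The function in condition 3 then satisfies $\phi_i(z_j)-\phi_i(T(x))=o(\rho_j)$. Again the left side of (13) is zero.

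The right side of (13) is positive for $h=\epsilon v$ with small $\epsilon>0$. This contradiction proves the claim.

Applied to constant sequences, the claim gives $T(x+tw)=T(x)$ for $0\le t<\tau$. Hence $(x+\tau w,T(x))\in\Gamma$. Now let $t_j>\tau$ decrease to $\tau$. Since $\psi(t_j)>0$, we have $z_j\ne T(x)$, so the claim forces $\lim_j\psi(t_j)>0$. Any cluster point of $(z_j)$ is the required $z$. □

### A.4 Comparing the two sides of the jump

For each admissible $x$, choose $\tau(x)$ and $z(x)$ as in Lemma A.2. These choices need not be measurable. By (9),

$$
m_s(z(x))>0,\qquad \phi_i(z(x))\ne\phi_i(T(x))\quad(i\in J). \tag{14}
$$

The next lemma converts the geometry at the distant output $z(x)$ into a constraint on the derivative at $x$.

**Lemma A.3 (Transfer).** *For almost every admissible $x$, the following holds. If $\eta\in\mathcal L$ satisfies*

$$
\langle\eta,T(x)\rangle=0,\qquad \langle\eta,z'\rangle=O(|z'-z(x)|^2)\quad\text{for }z'\in\mathcal M\text{ near }z(x),
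$$

*then $\Omega\eta=0$.*

*Proof.* Write $\Psi(x)=x+\tau(x)w(x)$ for the location of the jump and $\nu(x)=z(x)-T(x)\neq0$ for its direction.

*Step 1: the location is Lipschitz on countably many pieces.* Cover the admissible points by countably many sets $E$ of admissible points. For each set we require an integer $K$, a unit vector $e$, and a number $\ell$ such that, for all $x\in E$ and $y\in\mathcal L$,

$$
\begin{gathered}
|T(y)-T(x)|\le K|y-x|,\qquad m_s(T(x))\ge1/K,\qquad\tau(x)\le K,\\
\langle w(x),z(x)\rangle\ge1/K,\qquad\langle e,T(x)\rangle<\ell<\langle e,z(x)\rangle.
\end{gathered}
$$

The first bound is available because $T$ is bounded and differentiable at $x$. Signed basis vectors $e$ and rational numbers $\ell$ suffice. Both $T$ and $w$ are Lipschitz on $E$. After subdividing into pieces of small diameter, we may also assume that $|\langle w(x),T(x')\rangle|\le1/(2K)$ for $x,x'\in E$. It is enough to treat one such $E$.

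For $x,x'\in E$, monotonicity of $\Gamma$ gives

$$
\begin{aligned}
0&\le\langle z(x)-T(x'),\ \Psi(x)-\Psi(x')\rangle\\
&=(\tau(x)-\tau(x'))\,\langle z(x)-T(x'),w(x)\rangle+O(|x-x'|),
\end{aligned} \tag{15}
$$

with a uniform constant. The last inner product is at least $1/(2K)$. Exchanging $x$ and $x'$ shows that $\tau$, and hence $\Psi$, is Lipschitz on $E$. Rearranging the first line of (15) now gives a constant $K'$ such that

$$
\langle\nu(x),\Psi(x')-\Psi(x)\rangle\le\langle T(x')-T(x),\Psi(x')-\Psi(x)\rangle\le K'|x'-x|^2 \tag{16}
$$

for all $x,x'\in E$.

Extend $\tau$ and $\Psi$ from $E$ to Lipschitz maps on $\mathcal L$. Almost every $x\in E$ is a density point of the closure of $E$ and a differentiability point of both extensions. We consider only these $x$. For every $h$, the set $E$ contains points of the form $x+\rho h+o(\rho)$ as $\rho\downarrow0$. Derivatives relative to $E$ are therefore unique at $x$, and

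$$
B:=D\Psi(x)=I+\tau H+w\,(\nabla\tau)^\top.
$$

Since $H^2=0$, the matrix $I+\tau H$ is invertible, so $B$ has rank at least $n-1$. Inequality (16) gives $B^\top\nu=0$. Together with (11), this proves

$$
\operatorname{ran}B=\nu^\perp,\qquad AB=A,\qquad A^\top B=A^\top. \tag{17}
$$

*Step 2: the far output is differentiable.* On $E$, define $g=T+\theta\nu$, where $\theta\in(0,1)$ is chosen so that $\langle e,g\rangle=\ell$. The pairs $(\Psi(x),g(x))$ form a monotone set, by averaging the inequalities for their endpoints in $\Gamma$. Let $\Pi$ be the projection onto $e^\perp$. Differences of values of $g$ lie in $e^\perp$, so the pairs $(\Pi\Psi(x),\Pi g(x))$ form a monotone set in $e^\perp\times e^\perp$.

Let $Z\subset e^\perp$ be a Borel null set given by (F1). If $\Pi\Psi(x)\notin Z$, then $g$ is differentiable at $x$ relative to $E$. Since $\langle e,\nu\rangle\ne0$, (17) shows that $\Pi B$ has full rank $n-1$. By the coarea formula, the Jacobian of the Lipschitz map $\Pi\Psi:\mathcal L\to e^\perp$ has integral zero over the preimage of $Z$. Hence $\Pi\Psi(x)\notin Z$ for almost every $x\in E$. Fix such an $x$.

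We recover $z$ from $g$. Choose two agents in $J$ and view their unnormalized joint marginal at $s$ as a matrix. On $\mathcal M$ this matrix has rank at most one. By (14), it has rank two at $T(x)+z(x)$. One of its $2\times2$ minors therefore defines a symmetric bilinear form $Q$ with $Q(z',z')=0$ on $\mathcal M$ and $Q(T(x),z(x))\ne0$. On $E$ we have

$$
Q(T,g)=\theta\,Q(T,z),\qquad Q(g,g)=2(1-\theta)\,Q(T,g).
$$

The quantity $Q(T,g)$ is nonzero at $x$, and hence at nearby points of $E$. The second identity shows that $\theta$ is differentiable at $x$ relative to $E$. So is $z=T+(g-T)/\theta$. Write $C$ for its derivative.

*Step 3: the antisymmetric parts agree.* Let $h_0,h_1,\dots,h_L=h_0$ be equally spaced points on a unit circle centered at zero. Choose $x_j=x+\rho h_j+o(\rho)$ in $E$, with $x_L=x_0$. Sum (16) over the pairs $(x_j,x_{j+1})$, and subtract the telescoping sum

$$
\sum_j\langle\nu(x),\Psi(x_{j+1})-\Psi(x_j)\rangle=0.
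$$

Dividing by $\rho^2$ and letting $\rho\downarrow0$ gives

$$
\sum_j\big\langle(C-A)h_j,\ B(h_{j+1}-h_j)\big\rangle\le K'\sum_j|h_{j+1}-h_j|^2.
$$

As $L\to\infty$, the right side tends to zero. Thus the linear field $h\mapsto B^\top(C-A)h$ has nonpositive circulation around the circle. This holds in both orientations and in every plane, so Green's theorem shows that $B^\top(C-A)$ is symmetric.

Put $S=B^\top C$. By (17), $B^\top A=A$, and therefore

$$
S-S^\top=\Omega. \tag{18}
$$

The pairs $(\Psi(x'),z(x'))$, for $x'\in E$, belong to $\Gamma$. Differentiating their monotonicity inequality gives $\langle h,Sh\rangle\ge0$ for every $h$.

*Step 4: conclusion.* Let $\eta$ satisfy the hypotheses. It is orthogonal to both $T(x)$ and $z(x)$, so $\eta=Bh$ for some $h$ by (17). The quadratic bound gives $C^\top\eta=0$, that is, $S^\top h=0$. By (7), $Sh=0$, and (18) gives $\Omega h=0$. Finally, (17) gives $\Omega B=\Omega$, so $\Omega\eta=\Omega h=0$. □

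### A.5 From interactions to individual agents

Fix a differentiability point $x$ and a state $s$ visited by $d(x)$. A *centered reward for $(s,i)$* is a reward $\zeta$ that is supported on $s$, depends there only on $a_i$, and satisfies $\langle\zeta,T(x)\rangle=0$. The jump constrains $\Omega$ on these rewards.

**Lemma A.4.** *For almost every $x$ admissible for a probe, and every $i\in J$, the following holds. If $k=3$, then $\Omega$ annihilates all centered rewards for $(s,i)$. If $k=2$, it annihilates a subspace of them of codimension at most one.*

*Proof.* Write $z=z(x)$, and let $\zeta$ be a centered reward for $(s,i)$. When $k=2$, impose the additional linear condition $\langle\zeta,z\rangle=0$. Define

$$
\eta=\zeta\cdot\prod_{j\in J\setminus\{i\}}\big(\mathbf 1\{a_j=\bar a_j\}-\phi_j(z)\big)\in\mathcal L.
$$

For $z'\in\mathcal M$ with $m_s(z')>0$,

$$
\langle\eta,z'\rangle=\langle\zeta,z'\rangle\prod_{j\in J\setminus\{i\}}\big(\phi_j(z')-\phi_j(z)\big). \tag{19}
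$$

The first factor vanishes at $T(x)$, and at least two factors vanish at $z$. Lemma A.3 gives $\Omega\eta=0$.

Now put $z'=T(x')$ in (19) and differentiate at $x$. We obtain $A^\top\eta=\kappa A^\top\zeta$, where

$$
\kappa=\prod_{j\in J\setminus\{i\}}\big(\phi_j(T(x))-\phi_j(z)\big)
$$

is nonzero by (14). Hence $\eta-\kappa\zeta\in\ker A^\top\subseteq\ker\Omega$, and $\Omega\zeta=0$. □

The flow equations ensure that centered rewards detect every change in the occupancy.

**Lemma A.5.** *Let $T$ be differentiable at $x$, and let $\mathcal Z$ be the span of all centered rewards, over all agents and visited states. If $\Omega$ annihilates a subspace of $\mathcal Z$ of codimension at most one, then $\Omega=0$.*

*Proof.* We first show that $\operatorname{ran}A\cap\mathcal Z^\perp=\{0\}$. Suppose $Ah\perp\mathcal Z$, and use dots for derivatives at $x$ in direction $h$. For a centered reward for $(s,i)$,

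$$
0=\langle\zeta,Ah\rangle=m_s\sum_{a_i}\zeta(s,a_i)\,\dot p_{s,i}(a_i).
$$

The entries of $\dot p_{s,i}$ also sum to zero, so $\dot p_{s,i}=0$.

Let $\pi$ be a policy with occupancy $d(x)$. By (1), $\dot d(s,a)=\dot m_s\,\pi(a\mid s)$ at visited states. At an unvisited state, the nonnegative function $m_s\circ T$ has a minimum at $x$, so $\dot m_s=0$. Since $0\le d(s,a)\le m_s$, the same formula holds there. Differentiating (2) gives $\dot m=\gamma P_\pi^\top\dot m$, where $P_\pi$ is the state kernel of $\pi$. As $\gamma<1$, we get $\dot m=0$ and $Ah=0$.

It follows that $\operatorname{ran}\Omega\subseteq\operatorname{ran}A$ projects injectively into $\mathcal Z$. By antisymmetry, $\operatorname{ran}\Omega$ is orthogonal to $\ker\Omega$. The hypothesis therefore gives $\operatorname{rank}\Omega\le1$. An antisymmetric matrix has even rank, so $\Omega=0$. □

### A.6 Completion of the main theorems

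Discard the null set on which $T$ is not differentiable or Lemma A.4 fails for some probe. For a visited state $s$, call $(s,i)$ *active* at $x$ if $p_{s,i}\circ T$ has nonzero derivative there. Centered rewards for inactive pairs lie in $\ker A^\top\subseteq\ker\Omega$, so only active pairs need attention.

Suppose an output $d(y)$ visits $s$ and differs from $d(x)$ there for every agent in a set $J$. Choose each $\bar a_j$ to have larger probability under $d(y)$ than under $d(x)$. By (9), condition 2 of admissibility then holds.

*Proof of Theorem 4.2.* If $(s,i)$ is active at $x$, then $i$ responds at $s$. Three-way responsiveness supplies a three-agent probe that contains $i$ and for which $x$ is admissible. By Lemma A.4, $\Omega$ annihilates every centered reward. Lemma A.5 gives $\Omega=0$ almost everywhere, and Lemma A.1 shows that $d$ is variational. The converse was noted after (4). □

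*Proof of Theorem 4.1.* For each responding agent, fix two outputs at which its action laws differ. Let $\mathcal F$ be the resulting finite set of outputs. The derivative of $p_{s,i}\circ T$ vanishes almost everywhere on each of its level sets. After discarding another null set, we may therefore assume that $d(x)$ differs from every member of $\mathcal F$ in every agent that is active at $x$.

Let $I$ be the set of active agents. If $I$ is empty, $\Omega$ annihilates every centered reward. There are three other cases.

- If $|I|\ge3$, take any triple $J\subseteq I$. Choose $h$ outside the kernels of its three policy derivatives. For small $\rho>0$, the output $d(x+\rho h)$ differs from $d(x)$ in all three agents. Lemma A.4 therefore applies with $k=3$ to each active agent.
- If $|I|=2$, choose a responding agent $j\notin I$. Some member of $\mathcal F$ differs from $d(x)$ in agent $j$, and it also differs in both active agents. Lemma A.4 applies with $J=I\cup\{j\}$ and $k=3$.
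- If $|I|=1$, make the same choice. Now $k=2$, and condition 3 holds because $j$ is inactive. Lemma A.4 leaves at most one dimension of centered rewards uncontrolled.

In every case Lemma A.5 gives $\Omega=0$. Lemma A.1 completes the proof. □

## B SHARPNESS CONSTRUCTIONS

All three examples replace the gradient of a regularizer by a strongly monotone field with nonzero circulation.

### B.1 A common construction

Let $Y\subset\mathbb R^2$ be a closed square and put

$$
G=\begin{pmatrix}1&1\\-1&1\end{pmatrix}.
$$

Suppose that finitely many smooth maps $u^\omega:Y\to\mathcal D$ are given, and that $F_x(y)=\max_\omega\langle x,u^\omega(y)\rangle$ is smooth and concave in $y$ for every $x$. Let $y(x)$ be the solution in $Y$ of

$$
\langle\nabla F_x(y)-Gy,\ y'-y\rangle\le0\qquad(y'\in Y). \tag{20}
$$

Existence follows from Brouwer's theorem and uniqueness from strong monotonicity. Output $d(x)=u^\omega(y(x))$ for the first maximizing label $\omega$.

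For $y=y(x)$ and $y'=y(x')$, concavity and (20) give

$$
\langle x,d(x)-d(x')\rangle\ge F_x(y)-F_x(y')\ge\langle Gy,y-y'\rangle.
$$

Adding the exchanged inequality gives $\langle x-x',d(x)-d(x')\rangle\ge|y-y'|^2$. The learner is therefore monotone.

Suppose also that there is a smooth family of rewards $x_y$ with $\nabla F_{x_y}(y)=Gy$, for which one fixed label $\omega$ is the unique maximizer. Then $d(x_y)=u^\omega(y)$. If (4) held, the function $\widetilde R=R\circ u^\omega$ would satisfy

$$
\widetilde R(y')-\widetilde R(y)\ge\langle Gy,y'-y\rangle-O(|y'-y|^2).
$$

Exchanging $y$ and $y'$ gives $\nabla\widetilde R(y)=Gy$ in the interior of $Y$. This is impossible because $G$ is not symmetric.

### B.2 Proof of Proposition 4.3

*(a) Two agents.* Use actions $\pm1$, the square $Y=[1/16,1/9]^2$, and labels $\omega\in\{\pm1\}^2$. Give the two agents the mean actions $\omega_1\sqrt{y_1}+\omega_2\sqrt{y_2}$ and $\omega_1\sqrt{y_1}-\omega_2\sqrt{y_2}$. Every reward can be written as

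$$
x(a)=x_0+x_1\frac{a_1+a_2}{2}+x_2\frac{a_1-a_2}{2}+x_3a_1a_2.
$$

Then

$$
F_x(y)=x_0+|x_1|\sqrt{y_1}+|x_2|\sqrt{y_2}+x_3(y_1-y_2),
$$

which is smooth and concave. The coefficients $(x_0,x_1,x_2,x_3)=(0,\,2y_2\sqrt{y_1},\,2y_2\sqrt{y_2},\,y_1)$ give the required family $x_y$.

*(b) Two states.* Take two observed absorbing states of equal initial mass, and three agents with actions $0,1$. Let $Y=[1/4,1]^2$ and $\omega\in\{1,2,3\}^2$. At state $s$, agent $\omega_s$ plays one with probability $y_s$, and the others play zero. Write $e_i$ for the joint action in which only agent $i$ plays one. Then

$$
F_x(y)=\frac12\sum_{s=1}^2\Big[x(s,0)+y_s\max_i\big(x(s,e_i)-x(s,0)\big)\Big]
$$

is affine. For $x_y$, take $x_y(s,0)=0$, $x_y(s,e_1)=2(Gy)_s$, and all other entries $-10$. Each agent can be the maximizer at each state, so all agents respond at both states.

*(c) Bounded rewards.* Let $y\in[0,1]^3$ list three Bernoulli parameters, with a single label, and let $y_0$ be the center of the cube. On a bounded reward set, the Hessian of $F_x$ has norm at most some $M$. In (20), replace $Gy$ by $(M+1)\operatorname{diag}(G,1)(y-y_0)$.

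The variational inequality remains strongly monotone. Each of the two concavity inequalities loses at most $M|y-y'|^2/2$, so the learner remains monotone. For $y$ near $y_0$, a small additive reward $x_y$ has gradient equal to the new field and produces the output $y$. All three agents respond, and the same asymmetry excludes a regularizer. □

## C PROOFS FOR EXTRACTION, CONTINUITY, AND COMPUTATION

### C.1 The unique faithful learner

Faithfulness makes each output a critical point of the training objective. Lemma A.1 then upgrades this local property to global optimality.

*Proof of Theorem 5.1.* A learner satisfying (5) is variational and hence reversal-free. Conversely, let $d$ be faithful and monotone. For positive $u\in\mathcal D$, the reward $\nabla\Phi(u)$ has target $u$. Hence $d(\nabla\Phi(u))=u$, and

$$
\langle x-\nabla\Phi(u),\ d(x)-u\rangle\ge0\qquad\text{for every }x. \tag{21}
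$$

Write $u_\pi$ for the occupancy of a profile $\pi$ of local policies. Since $\mu_0>0$, each of $\pi$ and $u_\pi$ is a smooth function of the other. A *face* is the set of profiles with prescribed supports. On a face, the support of $u_\pi$ is constant and $\Phi(u_\pi)$ is $C^2$.

Mixing each local policy with a uniform law approximates any $u\in\mathcal D$ by positive occupancies $u^\epsilon\in\mathcal D$. Convexity gives $f(t)-f(0)\le tf'(t)\le f(2t)-f(t)$, so

$$
tf'(t)\to0\qquad(t\downarrow0). \tag{22}
$$

By this approximation, (21) also holds for every $u$ on the same face as $d(x)$, with the inner product restricted to their common support. Let $u$ approach $d(x)$ along that face from opposite directions. We find that the profile $\pi(x)$ of $d(x)$ is a critical point, on its face, of

$$
\pi\mapsto\langle x,u_\pi\rangle-\Phi(u_\pi).
$$

Almost every $x$ is a differentiability point of $d$ and a density point of the set of rewards whose outputs lie on the same face. At such a point, let $U$ be the derivative of $u_\pi$ along the face, and let $\Sigma$ be the Hessian of the displayed objective. Differentiating the critical-point equation gives $U^\top+\Sigma\,D\pi=0$. Thus

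$$
A=U\,D\pi=-(D\pi)^\top\Sigma\,D\pi
$$

is symmetric. Lemma A.1 supplies a function $R$ satisfying (8).

For positive $u,u'\in\mathcal D$, (8) gives

$$
\langle\nabla\Phi(u),u'-u\rangle\le R(u')-R(u)\le\langle\nabla\Phi(u'),u'-u\rangle.
$$

Therefore $R-\Phi$ is constant along smooth paths of positive profiles. These profiles form a convex set, so after subtracting a constant we have $R=\Phi$ on all positive occupancies in $\mathcal D$.

For any $u\in\mathcal D$, lower semicontinuity gives $R(u)\le\Phi(u)$. In the other direction, (8) and (22) give

$$
R(u)\ge\Phi(u^\epsilon)+\langle\nabla\Phi(u^\epsilon),u-u^\epsilon\rangle\longrightarrow\Phi(u).
$$

Hence $R=\Phi$ on $\mathcal D$, which proves (5).

For KL regularization, $q_x$ is positive, so $x-\nabla\Phi(q_x)$ is orthogonal to differences of solutions of (2). On $\mathcal D$, the function $\Phi(u)-\langle x,u\rangle$ therefore equals $\alpha D_{\rm KL}(u\|q_x)$ plus a constant. □

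### C.2 Continuous learners

A fixed-point argument finds a cost that the learner incurs heavily even while that cost is penalized.

*Proof of Theorem 5.2.* The right side of (6) is continuous in $z$. We may therefore assume that $z$ is a convex combination of finitely many outputs $d(x_j)$. Fix $\epsilon\in(0,1/2)$ and $\beta>\max_j\|x_j\|_\infty/\epsilon$.

Let $\sigma$ equal $\epsilon$ on $(-\infty,0]$, equal $1-\epsilon$ on $[\epsilon,\infty)$, and be linear in between. Brouwer's theorem gives $c\in[\epsilon,1-\epsilon]^{\mathcal X}$ with $c=\sigma(d(-\beta c)-z)$ coordinatewise. For $u=d(-\beta c)$,

$$
\langle c,u-z\rangle\ge(1-2\epsilon)\operatorname{TV}(u,z)-|\mathcal X|\epsilon.
$$

Some index $j$ satisfies $\langle c,u-d(x_j)\rangle\ge\langle c,u-z\rangle$. Put $c'=c+x_j/\beta$. Then $0\le c'\le1$ and $x_j-\beta c'=-\beta c$, so

$$
\operatorname{Rev}(d)\ge\langle c',u-d(x_j)\rangle\ge(1-2\epsilon)\inf_x\operatorname{TV}(d(x),z)-(|\mathcal X|+2)\epsilon.
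$$

Letting $\epsilon\downarrow0$ proves (6).

For (a), inequality (6) places the midpoint of any two outputs in the closed set $\mathcal D$. If two outputs visiting $s$ differed there in two agents, the midpoint would have a two-agent marginal of rank two, contrary to (1). Thus any two such outputs differ in at most one agent. If two of them differ in agent $i$, a third cannot differ from them in another agent, since it would then differ from one of them in two agents. Only agent $i$ responds.

For (b), let $z$ be uniform on the joint actions $(v,v)$ with $v\in\{0,1\}^{N/2}$. Any product law factors as $\mu\otimes\mu'$ across the two halves of the team. By Cauchy–Schwarz, its overlap with $z$ is

$$
\sum_v\min\{2^{-N/2},\mu(v)\mu'(v)\}\le2^{-N/4}\sum_v\sqrt{\mu(v)\mu'(v)}\le2^{-N/4}.
$$

Its total variation distance from $z$ is therefore at least $1-2^{-N/4}$. □

### C.3 Efficient learners

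We use the following consequence of the PCP and parallel repetition theorems (Arora et al., 1998; Raz, 1998). For each $\varepsilon>0$ there is an alphabet for which it is NP-hard to distinguish satisfiable systems of two-variable constraints from systems in which every assignment satisfies at most an $\varepsilon$ fraction.

*Proof of Proposition 5.3.* Suppose $\operatorname{Rev}(d)\le1-5\varepsilon$ for every team size. Given a constraint system, use one agent per variable and let $c(a)$ be the fraction of violated constraints. Run the learner on $-\beta c$, where $\beta=\lceil K/\varepsilon\rceil N$. Its expected cost is computable in polynomial time. In the negative case, this cost is at least $1-\varepsilon$.

In the positive case, let $a^*$ be a satisfying assignment and put

$$
x^*=K\sum_i\mathbf 1\{a_i=a_i^*\},\qquad c'=\frac{c+x^*/\beta}{1+\varepsilon}.
$$

These quantities enter only the analysis. We have $0\le x^*/\beta\le\varepsilon$, so $0\le c'\le1$. A union bound gives $\langle c,d(x^*)\rangle\le2\varepsilon$. Since $x^*-\beta(1+\varepsilon)c'=-\beta c$,

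$$
\langle c,d(-\beta c)\rangle\le(1+\varepsilon)\big[\langle c',d(x^*)\rangle+\operatorname{Rev}(d)\big]\le3\varepsilon+(1+\varepsilon)(1-5\varepsilon)=1-\varepsilon-5\varepsilon^2.
$$

The learner distinguishes the two cases in polynomial time, so P = NP. □
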